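# The Price of Tolerance in Local Clustering of Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ban and He proposed to cluster bandit users whose tastes are close rather than identical, and to stop once the clusters can be certified. Their algorithm stops after it has learned the parameter of every cluster member. We determine how much of this learning is necessary. Closeness is measured by expected rewards on an arbitrary item catalog. A returned cluster must have diameter below $\gamma$ and contain every user within $\rho\gamma$ of its seed.

With $d$-dimensional contexts of minimal eigenvalue $\lambda$ and noise variance $\sigma^2$, we prove that $\tilde O\big(\sigma^2(\sqrt d+\rho d)/(\lambda\gamma^2)\big)$ rounds per user suffice for every catalog. For menus of size $d^{o(1)}$, this is optimal up to a factor $d^{o(1)}$. Behind these bounds is the worst-case rate of tolerant testing of a Gaussian mean over all norms, which is linear in the tolerance $\rho$. The known rate for $\ell_1$ is quadratic.

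When the learner chooses items freely and must justify each exclusion, the cost jumps from $d$ to $\rho d^2$ near $\rho=d^{-1/2}$. This also gives the worst-case learning curve of a symmetric linear bandit between $d$ and $d^2$ rounds.

## 1 Introduction

A recommender system that knows which users have similar tastes can share their feedback and can introduce them to one another. In contextual multi-armed bandits, tastes are unknown parameters, so similarity has to be inferred from noisy rewards. Clustering is most attractive if similar users can be recognized before each of them has been learned separately.

Early algorithms assume that the users of a cluster have the same parameter [11, 17]. Ban and He [2] replaced this assumption with the *$\gamma$-cluster*, a set of users whose parameters are pairwise closer than $\gamma$. Their algorithm LOCB maintains one cluster per seed, allows overlaps, and stops after $\tilde O(\sigma^2d/(\lambda\gamma^2))$ rounds per user. They single out the choice of stopping time as a central difficulty.

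Two issues remain. First, this stopping time is the cost of learning each user to accuracy $\gamma$, and no lower bound accompanies it. A lower bound needs a requirement on which users are *included*, since a seed alone is already a $\gamma$-cluster. Second, Euclidean distance can greatly overstate differences in taste. If the items are the coordinate vectors, two users whose expected ratings differ by $\varepsilon$ on every item are at distance $\varepsilon\sqrt d$. The distance relevant to recommendation is the largest reward difference over the catalog. This can be an arbitrary norm, and for an arbitrary norm we know of no earlier method that improves on learning both users.

We resolve both issues in the worst case over catalogs. The contributions are the following.

1. **Problem Definition.** We formulate local clustering with tolerance $\rho$ for any catalog. The clusters of [2] correspond to the catalog of all unit vectors.

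2. **Algorithm.** We give WLOC (Witnessed LOcal Clustering). Whenever it excludes a user, it returns a *witness*: a signed mixture of items on which the user and the seed differ by more than $\rho\gamma$.

3. **Theoretical Analysis.** WLOC stops after $\tilde O(\sigma^2(\sqrt d+\rho d)/(\lambda\gamma^2))$ rounds per user. A nearly matching lower bound holds for all algorithms, with or without witnesses. Tolerance is therefore free up to $\rho=d^{-1/2}$, has a linear price afterwards, and costs as much as learning when $\rho$ is constant.

4. **Free Choice of Items.** If any item may be offered, clustering with witnesses takes $\tilde\Theta(d\sigma^2/\gamma^2)$ rounds per user below $\rho\approx d^{-1/2}$, and $\tilde\Theta(\rho d^2\sigma^2/\gamma^2)$ above it. As a consequence, the reward that can be guaranteed in a symmetric linear bandit stays flat, up to logarithms, from $d$ to $d^{3/2}$ rounds.

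Section 2 discusses earlier work and Section 3 defines the task. Section 4 describes WLOC and Section 5 states the results. All proofs are in the Appendix.

## 2 Related Work

**Clustering of bandits.** CLUB [11] and SCLUB [17] assume separated clusters of identical users. CAB [10] lets the clusters depend on the item, and [24] allows rewards to deviate from the linear model. These works bound regret. Our task, including seeds, overlaps and the stopping question, comes from [2].

**Tolerant testing.** Suppose that $y\sim N(\theta,I_d/\omega)$, and that we must distinguish norm at most $\rho$ from norm at least $1$, where $\rho\le1/4$. For the Euclidean norm, the required precision is $\omega\asymp\sqrt d$ [3, 13]. For $\|\cdot\|_1/\sqrt d$, the results of Kania et al. [14] give $\tilde\Theta(\sqrt d+\rho^2d)$. They also treat other $\ell_p$ norms, building on the work of Canonne et al. [6] on discrete distributions. Blanchard et al. [3] show that testing a general convex hypothesis at unit Euclidean separation can require $\omega=\tilde\Omega(d)$. We show that the worst case over all norms dominated by the Euclidean norm is $\sqrt d+\rho d$, up to $d^{o(1)}$.

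**Value estimation.** Our distance is the optimal value of a linear bandit whose parameter is the difference of two users' parameters. Estimating an optimal value to additive accuracy is studied in [16, 18, 25]. Our task at constant $\rho$ is close to that problem, and we claim no priority for that case. Our subject is the dependence on $\rho$.

**Techniques.** The upper bound uses stochastic localization [9] in its Bayesian form [8]. We find stable time intervals through a bounded monotone potential, as in the pinning argument of [20]. Coupled localization processes appear, for example, in [1]. The lower bounds use moment matching [5], polynomial graphs with small intersections [21], and strong soft covering [7]. The new ingredients are the steered coupling in Appendix A.1, the recursive construction in A.4, and the analysis of adaptive queries in A.5.

## 3 Problem Definition

There are $n\ge2$ users $N=\{1,\dots,n\}$ with unknown parameters $\theta_i\in\mathbb R^d$. The *catalog* $\mathcal X$ is a known compact subset of the unit ball that spans $\mathbb R^d$. Users are served in turn, and a *pass* consists of one round for each user.

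In each round, the learner sees a menu of $k$ contexts drawn independently from a distribution $\mathcal D$ on $\mathcal X$, where $\mathbb E_{\mathcal D}[xx^\top]\succeq\lambda I$ and $\lambda>0$. If it chooses $x$ for user $i$, it receives $\langle x,\theta_i\rangle+\eta$ with independent noise $\eta\sim N(0,\sigma^2)$. The learner knows $\sigma$, but need not know $\mathcal D$ or $\lambda$.

Write $\|\cdot\|$ for the Euclidean norm, and define
$$\mathcal Z=\operatorname{conv}(\mathcal X\cup-\mathcal X),\qquad \|\theta\|_{\mathcal X}=\max_{x\in\mathcal X}|\langle x,\theta\rangle|=\max_{x\in\mathcal Z}\langle x,\theta\rangle .$$
Every norm that is at most the Euclidean norm arises in this way.

**Definition 3.1 ($\gamma$-Cluster).** A set $\mathcal N\subseteq N$ is a $\gamma$-cluster if $\|\theta_i-\theta_j\|_{\mathcal X}<\gamma$ for all $i,j\in\mathcal N$.

Within a $\gamma$-cluster, following another member's best choice loses less than $2\gamma$ on every possible menu.

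**Definition 3.2 (Tolerant local clustering).** Fix seeds $S\subseteq N$ and a tolerance $\rho\in[0,1/8]$. An output $(\mathcal N_s)_{s\in S}$ is *correct* if each $\mathcal N_s$ is a $\gamma$-cluster containing every $i$ with $\|\theta_i-\theta_s\|_{\mathcal X}\le\rho\gamma$. It is *witnessed* if, for each $i\notin\mathcal N_s$, it also gives $x\in\mathcal Z$ with $\langle x,\theta_i-\theta_s\rangle>\rho\gamma$.

A correct $\mathcal N_s$ contains every $\rho\gamma$-cluster to which $s$ belongs. No separation between users is assumed. An algorithm *solves the task in $m$ passes* if, for all parameters and seeds, it returns a correct output within $m$ passes with probability at least $0.9$.

We assume $\gamma\le\sigma$. Otherwise the upper bounds hold with $\sigma$ replaced by $\gamma$, by adding noise. The letters $c,C,d_0$ denote positive absolute constants, and tildes hide powers of $\log(2nd)$.

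## 4 WLOC: Witnessed Local Clustering

WLOC has two modules. The Sampling module produces one Gaussian estimate per user, which may be far too noisy to predict that user's rewards. The Separation module compares a user with a seed. It builds a short list of candidate witnesses and checks them with independent noise.

### 4.1 Separation Module

This module has a threshold $\alpha\in[0,1/4]$ and a confidence level $\delta'\in(0,1/2]$. Put
$$\ell'=\log(2d/\delta'),\qquad \bar\alpha=\alpha+\sqrt{\ell'/d}.$$
Its input is $y\sim N(\theta,I/\omega)$, where $\omega=\omega(\alpha,\delta')$ is specified below. Its output is a point of $\mathcal Z$ or the symbol $\perp$. Fix a large absolute constant $C_1$, and then a small absolute constant $c_1$.

**Case $\bar\alpha\ge c_1$.** Set $\omega=64(d+\ell')$. If $\|y\|_{\mathcal X}>1/2$, return a maximizer of $\langle x,y\rangle$ over $\mathcal Z$. Otherwise return $\perp$.

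**Case $\bar\alpha<c_1$.** Set $\tau=C_1\bar\alpha d\log^3(1/\bar\alpha)\le d$ and $\omega=16\tau$. Let $f:\mathbb R^d\to\mathcal Z$ be the map of Lemma 5.1, which depends only on $\mathcal X$ and $\tau$.

1. Draw $\zeta\sim N(0,I/\omega)$, and set $y'=y+\zeta$ and $y''=y-\zeta$.
2. Form a list $\mathcal L$ consisting of a maximizer of $\langle x,y'\rangle$ over $\mathcal Z$ and the points $f(y'+\zeta_j)$ for $1\le j\le\lceil16/(\delta'^2\bar\alpha^4)\rceil$. Here the $\zeta_j\sim N(0,3I/(8\tau))$ are independent.
3. Let $\beta=\sqrt{\log(8|\mathcal L|/\delta')/(4\tau)}$. Return any $x\in\mathcal L$ with $\langle x,y''\rangle-\beta\|x\|>\alpha$, or $\perp$ if there is none.

### 4.2 Sampling Module

This module pulls the first arm of each menu. Its choices and its stopping time do not depend on rewards, and all seeds share the same data.

**Algorithm 1: WLOC.** The inputs are $\gamma,\rho,S$ and $\delta\in(0,1/2]$.

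1. Set $\alpha=2\rho$, $\delta'=\delta/n^2$ and $\Lambda=16\sigma^2\omega(\alpha,\delta')/\gamma^2$.
2. For each user $i$, maintain $A_i=\sum xx^\top$ and $b_i=\sum rx$ over the pulled contexts $x$ and their rewards $r$.
3. Stop after the first pass at which $A_i\succeq\Lambda I$ for all $i$.
4. Independently for each $i$, draw $\tilde\theta_i\sim N\big(A_i^{-1}b_i,\ \sigma^2(I/\Lambda-A_i^{-1})\big)$.
5. For each $s\in S$ and $i\ne s$, run the Separation module on $2(\tilde\theta_i-\tilde\theta_s)/\gamma$.
6. Let $\mathcal N_s$ consist of $s$ and the users whose output is $\perp$. Return these clusters, with the other outputs as witnesses.

## 5 Theoretical Analysis

We begin with the correctness and stopping time of WLOC. We then show that the stopping time is nearly optimal, and finally allow the learner to choose its items.

**Theorem 5.1 (Correctness).** *For every catalog, all parameters and all seed sets, the output of WLOC is correct and witnessed with probability at least $1-\delta$.*

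The main step is the following lemma. Finding a nearly best item can require precision of order $d$. The lemma says that a fraction of that precision always yields about the same fraction of the reward.

**Lemma 5.1.** *Let $0<\tau\le d$ and $\kappa=1/(8\log(16d/\tau))$. For every catalog there is a measurable $f:\mathbb R^d\to\mathcal Z$ such that, whenever $\|\theta\|_{\mathcal X}\ge1$ and $y\sim N(\theta,I/(2\tau))$,*
$$\mathbb E\big[\langle f(y),\theta\rangle-\kappa\|f(y)\|^2\big]\ \ge\ \frac{\kappa^3\tau}{50d}.$$

The quadratic penalty makes verification affordable. Verifying a unit vector of value $\alpha$ needs precision $\alpha^{-2}$. A candidate that also pays the penalty needs only about $\alpha^{-1}$. Balancing this against $\alpha d$ produces the term $\sqrt d$.

**Lemma 5.2.** *The Separation module satisfies*
$$\omega(\alpha,\delta')\le C\big(\alpha d+\sqrt{d\ell'}+\ell'\big)\log^3(2d).$$
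*For every $\theta$, both of the following hold with probability at least $1-\delta'$. Any returned $x\in\mathcal Z$ has $\langle x,\theta\rangle>\alpha$. If $\|\theta\|_{\mathcal X}\ge1$, the output is not $\perp$.*

**Theorem 5.2 (Termination).** *Let $\ell=\log(2nd/\delta)$. With probability at least $1-\delta$, the number of rounds used by WLOC satisfies*
$$\hat T\le C\,\frac{n\sigma^2}{\lambda\gamma^2}\big(\rho d+\sqrt{d\ell}+\ell\big)\log^3(2d).$$

The bound does not depend on the number of seeds or items. Up to logarithms, it is smaller than Theorem 5.2 of [2] by the factor $\min\{1/\rho,\sqrt d\}$.

The $\ell_1$ rate suggests that $\rho d$ might be improved to $\rho^2d$. The next two results rule this out. Let $E_d=\exp(C\sqrt{\log d\,\log\log d})=d^{o(1)}$.

**Lemma 5.3.** *Let $d\ge d_0$ and $\rho\in[0,1/8]$, and put $\omega_0=(\sqrt d+\rho d)/E_d$. There is a finite catalog of unit vectors, carrying a distribution with second moment $I/d$, with the following property. There are priors $\mu_0$ on $\{\|\theta\|_{\mathcal X}\le\rho\}$ and $\mu_1$ on $\{\|\theta\|_{\mathcal X}=1\}$ such that*
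$$\mathrm{TV}\big(\mu_0*N(0,I/\omega_0),\ \mu_1*N(0,I/\omega_0)\big)\le0.1 .$$

**Theorem 5.3 (Lower bound).** *Let $d\ge d_0$, $\rho\in[0,1/8]$ and $0<\lambda\le1/d$. There are a catalog and a context distribution such that any algorithm solving the task in $m$ passes, even without witnesses, has*
$$m\ \ge\ \frac{\sigma^2(\sqrt d+\rho d)}{40\,kE_d\,\lambda\gamma^2}.$$

Thus, for $k$ and $\log n$ of order $d^{o(1)}$, Theorems 5.2 and 5.3 determine the worst-case stopping time at every tolerance, up to $d^{o(1)}$.

At the other extreme is the *free-choice model*, in which every menu is the whole catalog.

**Theorem 5.4 (Free choice).** *Let $d\ge d_0$. The following hold in the free-choice model.*

*(a) For every catalog, the task can be solved with witnesses in $\tilde O((d^{3/2}+\rho d^2)\sigma^2/\gamma^2)$ passes. If $\rho\le1/(16\sqrt d)$, then $\tilde O(d\sigma^2/\gamma^2)$ passes suffice.*

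*(b) For every $\rho$, some catalog requires $cd\sigma^2/\gamma^2$ passes.*

*(c) If $\rho\ge C\sqrt{\log d/d}$, some catalog requires $c\rho d^2\sigma^2/\gamma^2$ passes with witnesses. Some catalog requires $c\rho^2d^2\sigma^2/\gamma^2$ passes even without them.*

Increasing the tolerance by a factor $O(\sqrt{\log d})$ therefore multiplies the cost of witnessed clustering by about $\sqrt d$. The catalogs in (c) carry context distributions with $\lambda\ge1/(8d)$. Hence, in this range of $\rho$, Theorem 5.2 is optimal for witnessed clustering up to logarithms for every menu size.

Taking a seed with parameter zero gives a statement about a single bandit.

**Corollary 5.1 (Learning curve).** *Consider linear bandits with $\sigma=1$, a compact convex origin-symmetric arm set in $\mathbb R^d$, and optimal mean reward at least $1$. Let $V(d,T)$ be the largest mean reward that the arm recommended after $T$ pulls can be guaranteed to have with probability $0.9$, in the worst case over arm sets and parameters. For $d\ge d_0$ and $d\log^Cd\le T\le d^2$,*
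$$V(d,T)=\tilde\Theta\Big(\frac1{\sqrt d}+\frac T{d^2}\Big).$$

This is the range in which the usual simple regret bound $O(d/\sqrt T)$ guarantees nothing.

## 6 Conclusion

Similar users can be recognized before they are learned, whatever the catalog. In the worst case the saving is $\min\{1/\rho,\sqrt d\}$, up to subpolynomial factors. At constant tolerance, the order of the stopping time in [2] cannot be improved for general catalogs.

These results concern the number of rounds. The map in Lemma 5.1 comes from a minimax argument, and we do not claim that it can be computed efficiently. Particular catalogs can be easier than the worst case. One variant also remains open: with free choice and no witnesses, our bounds leave a gap between $\rho^2d^2$ and $\rho d^2$.

## Appendix

We use three published inequalities.

- **Reverse hypercontractivity [4].** If $G,G'$ are jointly Gaussian standard vectors with cross-covariance $I/2$, then $\mathbb P(G\in A,G'\in B)\ge\mathbb P(G\in A)^2\,\mathbb P(G'\in B)^2$.
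- **Matrix Chernoff [23].** Let $A$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $1$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EA$. Then $\mathbb P(\lambda_{\min}(A)\le\mu_-/2)\le de^{-\mu_-/8}$ and $\mathbb E\lambda_{\max}(A)\le2\mu_++\log d$.
- **Lower tail [19].** The average of $J$ i.i.d. nonnegative variables with mean $1$ and second moment $\psi$ is at most $1-\epsilon$ with probability at most $\exp(-J\epsilon^2/(2\psi))$.

### A.1 Proof of Lemma 5.1

Write $v=\kappa^3\tau/(50d)$. Let $g(f,\theta)$ denote the expectation in the lemma.

**Step 1: Reduction to a prior.** The measurable maps $\mathbb R^d\to\mathcal Z$ form a closed, bounded, convex subset of $L^2(N(0,I/(2\tau));\mathbb R^d)$. This set is weakly compact. On it, $g(\cdot,\theta)$ is concave. It is also norm-continuous, because the maps are bounded and Gaussian shift densities are square integrable. Hence it is weakly upper semicontinuous.

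Suppose that $\max_f\mathbb E_{\theta\sim\mu}g(f,\theta)\ge v$ for every finitely supported prior $\mu$ on $\{\|\theta\|_{\mathcal X}\ge1\}$. By the minimax theorem [22], the compact sets $\{f:g(f,\theta)\ge v\}$ then have the finite intersection property. Any map in their intersection proves the lemma.

Fix such a prior. Choose $x^*(\theta)\in\mathcal Z$ with $\langle x^*(\theta),\theta\rangle=\|\theta\|_{\mathcal X}$.

**Step 2: The posterior process.** Let $Y_t$ be $t\theta$ plus an independent standard Brownian motion, and let $(\mathcal F_t)$ be the filtration of $Y$. The posterior weights are proportional to $\mu(\theta)\exp(\langle Y_t,\theta\rangle-t\|\theta\|^2/2)$. Define
$$M_t=\mathbb E[\theta\mid\mathcal F_t],\qquad \bar x_t=\mathbb E[x^*\mid\mathcal F_t]\in\mathcal Z,$$
$$\Sigma_t=\operatorname{Cov}(\theta\mid\mathcal F_t),\qquad R_t=\mathbb E[(x^*-\bar x_t)(\theta-M_t)^\top\mid\mathcal F_t].$$
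These are bounded smooth functions of $(t,Y_t)$, Lipschitz in $Y_t$. The filtering equations [8] are
$$dY_t=M_t\,dt+dW_t,\qquad dM_t=\Sigma_t\,dW_t,\qquad d\bar x_t=R_t\,dW_t, \tag{1}$$
where $W$ is an $(\mathcal F_t)$-Brownian motion. The first equation has a unique strong solution, so $W$ generates $(\mathcal F_t)$.

Since $Y_{2\tau}/(2\tau)$ is the observation in the lemma, we must bound from below
$$V=\mathbb E\max_{x\in\mathcal Z}\big(\langle x,M_{2\tau}\rangle-\kappa\|x\|^2\big).$$
We may assume $V\le1/4$, because $v\le1/4$. For $t\le2\tau$, the choice $x=\bar x_t$ gives $\mathbb E\langle\bar x_t,M_t\rangle\le V+\kappa\le1/2$. Therefore
$$\mathbb E\operatorname{tr}R_t=\mathbb E\|\theta\|_{\mathcal X}-\mathbb E\langle\bar x_t,M_t\rangle\ge1/2. \tag{2}$$

The conditional variances of the coordinates of $x^*$ sum to at most $1$. For any symmetric $\mathcal F_t$-measurable matrix $A$, Cauchy–Schwarz thus gives
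$$|\operatorname{tr}(R_tA)|^2\le\operatorname{tr}(A\Sigma_tA),\qquad \|R_tA\|_F^2\le\|A\Sigma_tA\|_{\rm op}. \tag{3}$$
For the second inequality, apply it to each row of $R_tA$. We also have
$$\int_\tau^{2\tau}\mathbb E\operatorname{tr}\Sigma_t^2\,dt=\mathbb E\|M_{2\tau}-M_\tau\|^2\le\mathbb E\|\theta-M_\tau\|^2\le\mathbb E\|\theta-Y_\tau/\tau\|^2=\frac d\tau. \tag{4}$$

**Step 3: Choosing a scale.** For $a>0$, let $P_t^a=\Sigma_t(\Sigma_t+aI)^{-1}$. Put $a_0=1/(16d)$ and $a_1=16d/\tau^2$, so that $\log(a_1/a_0)=1/(4\kappa)$. Differentiation in $a$ shows that
$$\int_{a_0}^{a_1}(I-P_t^a)P_t^a\,\frac{da}a=I-(I-P_t^{a_0})-P_t^{a_1}. \tag{5}$$
For $z\ge0$, we have $za^2/(z+a)^2\le a/4$ and $z^3/(z+a)^2\le z^2/(4a)$. By (3) and (4),
$$|\operatorname{tr}(R_t(I-P_t^{a_0}))|\le\sqrt{\frac{da_0}4}=\frac18,\qquad \frac1\tau\int_\tau^{2\tau}\mathbb E|\operatorname{tr}(R_tP_t^{a_1})|\,dt\le\sqrt{\frac d{4a_1\tau^2}}=\frac18 .$$
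Combining these bounds with (2) and (5), we find a deterministic $a\in[a_0,a_1]$ such that, with $P_t=P_t^a$,
$$\frac1\tau\int_\tau^{2\tau}\mathbb E\operatorname{tr}\big(R_t(I-P_t)P_t\big)\,dt\ge\kappa. \tag{6}$$
Inequality (3) also gives
$$\|R_t(I-P_t)\|_F\le\sqrt a/2. \tag{7}$$

**Step 4: Stable intervals.** For $u\le t$, put $A=\Sigma_u+aI$ and $B=\Sigma_t+aI$. The law of total covariance gives $\mathbb E[B\mid\mathcal F_u]\preceq A$. Moreover,
$$B^{-1}-A^{-1}+A^{-1}(B-A)A^{-1}=(B^{-1}-A^{-1})B(B^{-1}-A^{-1}).$$
Multiply by $a$ and take traces and expectations. Since $B\succeq aI$ and $P_t=I-aB^{-1}$, we obtain
$$\mathbb E\|P_t-P_u\|_F^2\le\mathbb E\operatorname{tr}P_u-\mathbb E\operatorname{tr}P_t. \tag{8}$$
In particular, $\mathbb E\operatorname{tr}P_t$ is nonincreasing.

Divide $[\tau,2\tau]$ into $K=\lceil4ad/\kappa^2\rceil$ intervals $[t_j,t_{j+1}]$ of length $L=\tau/K$. Since $ad\ge1/16\ge\kappa^2$, we have $K\le5ad/\kappa^2$. The numbers $D_j=\mathbb E\operatorname{tr}P_{t_j}-\mathbb E\operatorname{tr}P_{t_{j+1}}$ are nonnegative and sum to at most $d$.

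**Step 5: A steered copy.** The drift of $\langle\bar x_t,M_t\rangle$ is $\operatorname{tr}(R_t\Sigma_t)$, whose sign we do not control. We therefore run a second posterior process, with its noise coupled to $W$ so that the corresponding drift is close to a multiple of the integrand in (6).

Fix $j$ and an independent Brownian motion $\tilde W$. Primes denote posterior quantities evaluated at $(t,Y'_t)$. On $[t_j,t_{j+1}]$, start from $Y'_{t_j}=Y_{t_j}$ and solve
$$dY'_t=M'_t\,dt+dW'_t,\qquad dW'_t=U_t\,dW_t+(I-U_tU_t^\top)^{1/2}\,d\tilde W_t,$$
where
$$U_t=\tfrac12(I-P'_t)(I-P_t).$$
Since $\|U_t\|_{\rm op}\le1/2$, all coefficients are Lipschitz and a unique strong solution exists. By Lévy's characterization, $W'$ is a Brownian motion in the filtration of $(W,\tilde W)$. Thus, given $\mathcal F_{t_j}$, the processes $Y'$ and $Y$ have the same law on this interval, and $d\bar x'_t=R'_t\,dW'_t$. Applying (8) to both processes gives
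$$\mathbb E\|P_t-P'_t\|_F\le2\sqrt{D_j}. \tag{9}$$

Let $\Delta=\bar x'_{t_{j+1}}-\bar x_{t_j}$ and $\hat x_j=\frac12\mathbb E[\Delta\mid\mathcal F_{t_{j+1}}]$. Convexity and symmetry give $\hat x_j\in\mathcal Z$. The Itô isometry and the identity $(I-P_t)\Sigma_t=aP_t$ yield
$$\mathbb E\langle\hat x_j,M_{2\tau}\rangle=\frac12\mathbb E\langle\Delta,M_{t_{j+1}}-M_{t_j}\rangle=\frac a4\int_{t_j}^{t_{j+1}}\mathbb E\operatorname{tr}\big(R'_t(I-P'_t)P_t\big)\,dt .$$
Replace the last factor $P_t$ by $P'_t$. By (7), (9) and equality in law,
$$\mathbb E\langle\hat x_j,M_{2\tau}\rangle\ge\frac a4\int_{t_j}^{t_{j+1}}\Big(\mathbb E\operatorname{tr}\big(R_t(I-P_t)P_t\big)-\sqrt{aD_j}\Big)\,dt. \tag{10}$$

By martingale representation, $2\hat x_j=\int_{t_j}^{t_{j+1}}H_t\,dW_t$ for some adapted $H$. Hence
$$\mathbb E\|2\hat x_j\|^2=\mathbb E\langle2\hat x_j,\Delta\rangle=\mathbb E\int_{t_j}^{t_{j+1}}\langle H_t,R'_tU_t\rangle_F\,dt .$$
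The left side also equals $\mathbb E\int\|H_t\|_F^2\,dt$. Cauchy–Schwarz and (7) now give
$$\mathbb E\|\hat x_j\|^2\le\frac14\int_{t_j}^{t_{j+1}}\mathbb E\|R'_tU_t\|_F^2\,dt\le\frac{aL}{64}. \tag{11}$$

Each $\hat x_j$ is a feasible choice in the definition of $V$. Averaging (10) and (11) over $j$, and using (6), we conclude that
$$V\ge\frac{aL}4\Big(\kappa-\sqrt{\frac{ad}K}\Big)-\frac{\kappa aL}{64}\ge\frac{7\kappa aL}{64}\ge\frac{7\kappa^3\tau}{320d}\ge v. \qquad\blacksquare$$

### A.2 Proof of Lemma 5.2

The bound on $\omega$ follows from its definition and from $\bar\alpha\ge d^{-1/2}$. We use that a standard Gaussian vector has norm at most $\sqrt d+\sqrt{2\ell'}$ with probability at least $1-\delta'/2$.

If $\bar\alpha\ge c_1$, this event gives $\|y-\theta\|\le1/4$, and both claims follow.

Suppose that $\bar\alpha<c_1$. Then $\kappa\ge1/(16\log(1/\bar\alpha))$. Also $\log(8|\mathcal L|/\delta')\le C\ell'\le C\bar\alpha^2d$. For large $C_1$, it follows that
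$$\frac{\kappa^3\tau}{50d}\ge4\bar\alpha,\qquad \beta^2\le\kappa\bar\alpha .$$

The vectors $y'$ and $y''$ are independent, each with law $N(\theta,I/(8\tau))$. In particular, $y''$ is independent of $\mathcal L$. With probability at least $1-\delta'/4$,
$$|\langle x,y''-\theta\rangle|\le\beta\|x\|\quad\text{for all }x\in\mathcal L. \tag{12}$$
This proves the first claim.

Call $x$ *good* if $\langle x,\theta\rangle-\kappa\|x\|^2\ge3\bar\alpha$. On (12), every good $x\in\mathcal L$ passes the check, since
$$\langle x,y''\rangle-\beta\|x\|\ge3\bar\alpha+\kappa\|x\|^2-2\beta\|x\|\ge3\bar\alpha-\beta^2/\kappa>\alpha .$$
It remains to show that, if $\|\theta\|_{\mathcal X}\ge1$, the list contains a good point with probability at least $1-\delta'/2$.

First let $\|\theta\|_{\mathcal X}>1/\bar\alpha$. With that probability, $\|y'-\theta\|\le\bar\alpha^{-1/2}$. The maximizer placed in $\mathcal L$ then has value at least $\bar\alpha^{-1}-2\bar\alpha^{-1/2}\ge1$, so it is good.

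Now let $1\le\|\theta\|_{\mathcal X}\le1/\bar\alpha$. Each $y'+\zeta_j$ has law $N(\theta,I/(2\tau))$. By Lemma 5.1, the penalized value of $f(y'+\zeta_j)$ has mean at least $4\bar\alpha$. It never exceeds $1/\bar\alpha$, so this point is good with probability at least $\bar\alpha^2$.

Let $p(y')$ be the conditional probability that it is good, and let $\mathcal B=\{p(y')\le\delta'\bar\alpha^4/4\}$. After standardization, $y'$ and $y'+\zeta_j$ have cross-covariance $I/2$. Reverse hypercontractivity gives
$$\mathbb P(\mathcal B)^2\bar\alpha^4\le\mathbb E[\mathbf 1_{\mathcal B}\,p(y')]\le\mathbb P(\mathcal B)\,\delta'\bar\alpha^4/4 .$$
Thus $\mathbb P(\mathcal B)\le\delta'/4$. Outside $\mathcal B$, all draws fail with probability at most $e^{-4/\delta'}\le\delta'/4$. $\blacksquare$

### A.3 Proofs of Theorems 5.1 and 5.2

Condition on all contexts, which also fixes the stopping time. The estimates $A_i^{-1}b_i$ are independent with laws $N(\theta_i,\sigma^2A_i^{-1})$. So the $\tilde\theta_i$ are independent with laws $N(\theta_i,\sigma^2I/\Lambda)$. Each input to the Separation module therefore has law $N(2(\theta_i-\theta_s)/\gamma,\ I/\omega)$.

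With probability at least $1-\delta$, Lemma 5.2 holds for all pairs. On this event, every excluded user has a witness of value greater than $\alpha\gamma/2=\rho\gamma$. In particular, no user within $\rho\gamma$ of the seed is excluded. Every included user is at distance less than $\gamma/2$ from the seed, so $\mathcal N_s$ is a $\gamma$-cluster. This proves Theorem 5.1.

By matrix Chernoff, with probability at least $1-\delta$ the stopping rule is met within
$$\big\lceil\lambda^{-1}\max\{2\Lambda,\ 8\log(nd/\delta)\}\big\rceil$$
passes. Substituting the bound on $\omega$ and using $\gamma\le\sigma$ proves Theorem 5.2. $\blacksquare$

### A.4 Proofs of Lemma 5.3 and Theorem 5.3

**Proof of Lemma 5.3.** Put $r=\lceil\log_2(10d)\rceil$ and $h=\lceil\sqrt{\log d/\log\log d}\,\rceil$. Both $(2r)^h$ and $d^{1/h}$ are $\exp(O(\sqrt{\log d\log\log d}))$. Adding noise cannot increase total variation, so we may work at any precision $\omega\ge\omega_0$.

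*Small tolerance.* Suppose that $\rho<(2r)^h/\sqrt d$. Take $\mathcal X=\{\pm d^{-1/2}\}^d$, let $\mu_0$ be the point mass at zero, and let $\mu_1$ be uniform on $\mathcal X$. At $\omega=\sqrt d/4\ge\omega_0$, the $\chi^2$-divergence is $\cosh(\omega/d)^d-1\le e^{1/32}-1$. Hence the total variation is below $0.1$.

*Construction for larger tolerance.* Otherwise, choose a power of two $q\in[r\rho^{-1/h},2r\rho^{-1/h})$. Then $q\ge r$, $(r/q)^h\le\rho$ and $q^{2h}\le d$. Put
$$b=\lfloor d/q^{2h}\rfloor,\qquad d'=bq^{2h},\qquad w=bq^h\ge\frac{\rho d}{2(2r)^h}.$$

Let $p$ be a uniformly random polynomial over $\mathbb F_q$ of degree less than $r$. A random *$A$-set* is the graph of $p$ in $\mathbb F_q^2$. A random *$B$-set* is the graph of $z\mapsto z^r+p(z)$. Both have $q$ points, and they have the following properties.

1. Any $A$-set and any $B$-set share at most $r$ points.
2. $\mathbb P(F\subseteq A)=\mathbb P(F\subseteq B)$ whenever $|F|\le r$.
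3. Independent $A$-sets satisfy $\mathbb E|A\cap A'|=1$.

The first holds because a polynomial of degree $r$ has at most $r$ roots. The others hold because the values of $p$ at any $r$ distinct points are independent and uniform.

Identify the first $d'$ coordinates with the leaves of $b$ trees of depth $h$, in which the children of each internal node are indexed by $\mathbb F_q^2$. Generate an *$A$-vector* as follows. Activate every root. At each active internal node, activate an independent random $A$-set of children. Give the $w$ active leaves independent uniform values $\pm w^{-1/2}$, and set all other coordinates to zero. Define *$B$-vectors* in the same way.

Let $\mu_1$ and $\mu_0$ be the laws of the $A$-vector and the $B$-vector, respectively. Let $\mathcal X$ consist of all $A$-vectors and the remaining $d-d'$ coordinate vectors.

A random $A$-vector has second moment $I/d'$ on the first $d'$ coordinates, so $\mathcal X$ carries the required distribution. Each $A$-vector has catalog norm $1$. By property 1, the supports of an $A$-vector and a $B$-vector share at most $br^h$ leaves. Hence each $B$-vector has catalog norm at most $br^h/w\le\rho$.

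*Indistinguishability.* Take $\omega=w/\sqrt{2^{h+2}q}$. Since $q\le d^{1/(2h)}$, we have $\omega\ge\omega_0$.

For a subtree of height $j$, let $Q_j$ be the law of its observations when its root is inactive. Let $P_j^A$ and $P_j^B$ be the two laws when its root is active. Define
$$\chi_j=\chi^2(P_j^A\,\|\,Q_j),\qquad e_j=\mathrm{TV}(P_j^A,P_j^B).$$
At the leaves, $e_0=0$ and $\chi_0=\cosh(\omega/w)-1\le2^{-h-2}/q$. If $q\chi_{j-1}\le1$, property 3 gives
$$\chi_j=\mathbb E(1+\chi_{j-1})^{|A\cap A'|}-1\le2\chi_{j-1}\,\mathbb E|A\cap A'|=2\chi_{j-1}.$$
By induction, $q\chi_j\le1/4$ for all $j\le h$.

Let $H_j$ be the hybrid law that activates a $B$-set of children and uses $P_{j-1}^A$ in each of them. Then $\mathrm{TV}(H_j,P_j^B)\le qe_{j-1}$.

For a child $u$, let $\Delta_u=dP_{j-1}^A/dQ_{j-1}-1$, evaluated on its observations. Then
$$\frac{dP_j^A}{dQ_j}-\frac{dH_j}{dQ_j}=\sum_{F\subseteq\mathbb F_q^2}\big(\mathbb P(F\subseteq A)-\mathbb P(F\subseteq B)\big)\prod_{u\in F}\Delta_u .$$
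Under $Q_j$, the products are orthogonal and have squared norms $\chi_{j-1}^{|F|}$. Terms with $|F|\le r$ vanish by property 2. The squared difference of two probabilities is at most their sum. So the squared $L^2(Q_j)$ norm of the display is at most
$$2\sum_{i>r}\binom qi\chi_{j-1}^i\le2\sum_{i>r}4^{-i}\le4^{-r}.$$
Therefore $e_j\le qe_{j-1}+2^{-r}$, and so $e_h\le q^h2^{-r}$. Summing over the $b$ independent trees bounds the total variation by $d2^{-r}\le0.1$. $\blacksquare$

**Proof of Theorem 5.3.** Add the zero vector to the catalog of Lemma 5.3. Draw each context from the distribution in that lemma with probability $\lambda d$, and let it be zero otherwise. The second moment is then $\lambda I$.

Let user $1$ be the seed. Give all users except user $2$ the parameter zero, and draw $\theta_2/\gamma$ from $\mu_0$ or $\mu_1$. A correct output includes user $2$ in the first case and excludes it in the second. The two transcript laws over $m$ passes must therefore have total variation at least $0.8$.

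Suppose that $m$ is below the stated bound. Reveal the matrix $X$ of all $km$ contexts offered to user $2$, together with an independent noisy reward for each. By matrix Chernoff and Markov's inequality, with probability at least $0.9$,
$$\|X\|_{\rm op}^2\le10(2km\lambda+\log d)\le\sigma^2\omega_0/\gamma^2 .$$
Here we used $\gamma\le\sigma$ and $d\ge d_0$. On this event, the rewards can be simulated from $y\sim N(\theta_2/\gamma,I/\omega_0)$. To do so, add to $\gamma Xy$ independent centered Gaussian noise of covariance $\sigma^2I-\gamma^2XX^\top/\omega_0$. By Lemma 5.3, the transcript laws have total variation at most $0.2$, a contradiction. $\blacksquare$

### A.5 Proofs of Theorem 5.4 and Corollary 5.1

**Part (a).** By the Kiefer–Wolfowitz theorem [15], some distribution $\pi$ on $\mathcal X$ has a second moment $\Gamma$ with $x^\top\Gamma^{-1}x\le d$ for all $x\in\mathcal X$. Change coordinates by $x\mapsto(d\Gamma)^{-1/2}x$ and $\theta\mapsto(d\Gamma)^{1/2}\theta$. This preserves rewards, keeps the catalog in the unit ball, and gives $\pi$ the second moment $I/d$. Sampling from $\pi$ and applying Theorems 5.1 and 5.2 proves the first bound.

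For the second bound we use Levin's work investment strategy; see [12]. Let $\theta=\theta_i-\theta_s\ne0$, draw $x\sim\pi$, and put $Z=|\langle x,\theta\rangle|/\|\theta\|_{\mathcal X}$. Then $Z\le1$ and $\mathbb EZ^2\ge1/d$.

Consider the levels $u=1/2,1/4,\dots,u_0$, where $1/(4\sqrt d)<u_0\le1/(2\sqrt d)$. Since $Z^2\le u_0^2+\sum_u4u^2\mathbf 1\{Z\ge u\}$, some level satisfies
$$\mathbb P(Z\ge u)\ge\frac c{du^2\log d}.$$

At each level, draw $Cdu^2\log d\,\log(nd)$ items. Estimate every user's mean reward on each of them to within $u\gamma/16$, using $C\sigma^2\log(nd)/(u\gamma)^2$ pulls. This takes $\tilde O(d\sigma^2/\gamma^2)$ passes. Exclude $i$ from $\mathcal N_s$ if an item at some level $u$ has estimated absolute difference at least $3u\gamma/8$.

With probability at least $0.9$, two things hold for all pairs. Every user at distance at least $\gamma/2$ from the seed is excluded. Every item that causes an exclusion has, with its estimated sign, true difference at least $u\gamma/4>\rho\gamma$. The output is then correct and witnessed.

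**Part (b).** In all the lower bounds, user $1$ is the seed and only user $2$ can have a nonzero parameter. Take the coordinate vectors as the catalog. Under $\theta_2=0$, some item $j$ is offered to user $2$ at most $m/d$ times in expectation. The Kullback–Leibler divergence to the instance $\theta_2=\gamma e_j$ is at most $m\gamma^2/(2d\sigma^2)$. Pinsker's inequality gives the claim.

**Part (c).** Let $6\log d\le K\le d/512$ and $J=\lceil e^K\rceil$. Draw $z_1,\dots,z_J$ and $g$ independently from $N(0,I/d)$. For $\|b\|\le2d^2$ and $0\preceq A\preceq d^2I$, define
$$\phi_{b,A}(z)=\frac{\exp(\langle b,z\rangle-z^\top Az/2)}{\mathbb E\exp(\langle b,g\rangle-g^\top Ag/2)},\qquad \psi(b,A)=\mathbb E\,\phi_{b,A}(g)^2 .$$

*Step 1: The catalog.* For large $d$, the following hold together with positive probability.

- (i) $1/2\le\|z_j\|^2\le4$ for all $j$, and $J^{-1}\sum_jz_jz_j^\top\succeq I/(2d)$.
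- (ii) For every unit vector $u$, fewer than $d$ indices satisfy $|\langle z_j,u\rangle|>4\sqrt{K/d}$.
- (iii) $J^{-1}\sum_j\phi_{b,A}(z_j)\ge0.99$ for all $(b,A)$ as above with $\psi(b,A)\le e^{K/2}$.

Property (i) is standard Gaussian concentration.

For (ii), any fixed $d$ of the vectors form a matrix of norm at most $2+2\sqrt K\le4\sqrt K$, except with probability $e^{-2dK}$. A union bound covers all of the at most $J^d$ choices. Any $d$ indices violating (ii) would give a matrix of larger norm.

For (iii), fix $(b,A)$ with $\psi\le2e^{K/2}$. By the lower-tail inequality, the average is below $0.995$ with probability at most $\exp(-ce^{K/2})\le\exp(-cd^3)$. On the stated domain, $\log\psi$ and $\log\phi_{b,A}(z)$, for $\|z\|\le2$, are $d^{O(1)}$-Lipschitz in $(b,A)$. Indeed, their derivatives involve only $z$ and the first two moments of Gaussians with polynomially bounded parameters. A net of size $\exp(O(d^2\log d))$, together with (i), proves (iii).

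Fix such vectors and put $\mathcal X=\{z_j/2:j\le J\}$. By (i), the uniform distribution on $\mathcal X$ has $\lambda\ge1/(8d)$. Let $\theta_2=4\gamma z$. Under the *code prior*, $z$ is uniform among the $z_j$, and so $\|\theta_2\|_{\mathcal X}\ge\gamma$. Under the *Gaussian prior*, $z=g$.

*Step 2: The priors are indistinguishable.* Put $\varepsilon=4\gamma/\sigma\le4$. Consider any $T$ adaptive queries $x_t$ in the unit ball, where
$$T\varepsilon^2\le dK/1000. \tag{13}$$
The normalized rewards are $y_t=\varepsilon\langle x_t,z\rangle+N(0,1)$. Set $A_t=\varepsilon^2\sum_{u\le t}x_ux_u^\top$ and $b_t=\varepsilon\sum_{u\le t}y_ux_u$.

Under the Gaussian prior, the posterior is Gaussian with covariance $\Sigma_t=(dI+A_t)^{-1}\preceq I/d$ and mean $M_t=\Sigma_tb_t$. Its mean has increments $v_t\xi_t$, where $v_t$ is predictable, $\|v_t\|\le\varepsilon/d$, and $\xi_t$ is conditionally standard normal. By Doob's inequality, with probability at least $0.99$,
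$$\max_{t\le T}\|M_t\|^2\le K/(10d). \tag{14}$$
On this event, $(b_T,A_T)$ lies in the domain of (iii), and Gaussian integration gives
$$\psi(b_T,A_T)\le\det(I+A_T/d)^{1/2}\exp(d\|M_T\|^2)\le e^{K/2}.$$
The likelihood ratio of the code transcript to the Gaussian transcript is $J^{-1}\sum_j\phi_{b_T,A_T}(z_j)$. By (iii), the two transcript laws have total variation at most $0.02$.

*Step 3: No good witness is found under the Gaussian prior.* Place checkpoints at time $0$, every $\lceil16/\varepsilon^2\rceil$ queries, and at time $T$. There are at most $d^2$ of them. Between consecutive checkpoints, $\sum\|v_t\|^2\le32/d^2$. By the Burkholder–Davis–Gundy inequality, the corresponding increment of $M$ has sixth moment at most $Cd^{-6}$. With probability $1-O(1/d)$, all these increments therefore have norm at most $d^{-1/2}$.

Call $j$ *high* at checkpoint $t$ if $|\langle z_j,M_t\rangle|>2K/d$. If $\|M_t\|^2\le K/(10d)$, property (ii) shows that fewer than $d$ indices are high at $t$.

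Given the transcript at time $t$, the variable $\langle z_j,M_T-M_t\rangle$ is sub-Gaussian with variance proxy $4/d$. This follows from Jensen's inequality, since it is a conditional expectation of $\langle z_j,g-M_t\rangle$. Apply this to the high indices at each checkpoint where $\|M_t\|^2\le K/(10d)$. There are at most $d^3$ such pairs. With probability $1-O(1/d)$, all these variables have absolute value at most $6\sqrt{\log d/d}$.

If an index is ever high, consider the first checkpoint at which this happens. It was not high at the preceding checkpoint. On the above events and (14), it follows that
$$\max_j|\langle z_j,M_T\rangle|\le\frac{2K}d+\frac2{\sqrt d}+6\sqrt{\frac{\log d}d}.$$
For any $\hat x\in\mathcal Z$ chosen from the transcript, $\langle\hat x,g-M_T\rangle$ is conditionally a centered Gaussian of variance at most $1/d$. Hence, with probability at least $0.97$,
$$\langle\hat x,\theta_2\rangle\le4\gamma\Big(\frac Kd+C\sqrt{\frac{\log d}d}\Big). \tag{15}$$

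*Step 4: The lower bound with witnesses.* Take $K=\rho d/64$. By the assumption on $\rho$, the right side of (15) is at most $\rho\gamma/2$.

Suppose that an algorithm solves the task with witnesses in $m$ passes, where $m\varepsilon^2\le dK/2000$. Run it for $m$ passes. Let $\hat x$ be its witness for user $2$, or zero if it gives none. Then query $\hat x$ another $\lceil100\sigma^2/(\rho\gamma)^2\rceil$ times. Since $\rho^{-2}\le d$ and $d$ is large, (13) still holds.

Consider the event that the additional rewards have average at least $3\rho\gamma/4$. Under the code prior, $\langle\hat x,\theta_2\rangle>\rho\gamma$ with probability at least $0.9$, so the event has probability at least $0.89$. Under the Gaussian prior, (15) shows that it has probability at most $0.04$. This contradicts Step 2. Therefore $m\ge c\rho d^2\sigma^2/\gamma^2$.

*Step 5: The lower bound without witnesses.* Take $K=\rho^2d/64$. Under the Gaussian prior, a union bound gives $\max_j|\langle z_j,g\rangle|\le4\sqrt{K/d}$ with probability at least $0.99$. In that case $\|\theta_2\|_{\mathcal X}\le\rho\gamma$.

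An algorithm solving the task must thus include user $2$ with probability at least $0.89$ under the Gaussian prior. Under the code prior it may do so with probability at most $0.1$. By Step 2, (13) fails for $T=m$, and so $m\ge c\rho^2d^2\sigma^2/\gamma^2$. $\blacksquare$

**Proof of Corollary 5.1.** Take $\gamma=1$ and simulate a seed with parameter zero. The bandit's user must then be excluded, and a witness is an arm of mean reward greater than $\rho$.

The second bound in part (a) gives $V(d,T)\ge1/(16\sqrt d)$. The first gives $V(d,T)=\tilde\Omega(T/d^2)$ once $T\ge d^{3/2}\log^Cd$. For smaller $T$, we have $T/d^2=\tilde O(d^{-1/2})$, so the lower bound on $V$ holds throughout.

For the upper bound, use the arm set $\mathcal Z$ from part (c). That proof allows all queries in the unit ball. Its Step 4 uses only that the output has value above $\rho$ with probability $0.9$ under the code prior. Hence $V(d,T)\le C(\sqrt{\log d/d}+T/d^2)$ whenever the right side is at most $1/8$. Otherwise the trivial bound $V(d,T)\le1$ suffices. $\blacksquare$
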